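\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,microtype,mathtools,amsthm,amssymb,enumitem,algorithm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\paragraph}[1]{\vspace{0.4em}\noindent\textbf{#1}}
\newcommand{\itparagraph}[1]{\vspace{0.4em}\noindent\textit{#1}}

\title{Oracle-efficient Online Optimization of Dispersed Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
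\maketitle

\begin{abstract}
  Classification, algorithm configuration, and planning in hybrid systems all
  lead to losses that jump as their parameters vary. If the jumps are dispersed,
  meaning that they are unlikely to fall in any given small ball, exponential
  weights achieves regret $\tilde O(\sqrt{dT})$ over $T$ rounds in dimension
  $d$, but it must sample from a density with exponentially many pieces.
  Algorithms that call an offline optimization oracle instead have had much
  weaker guarantees. Those of Block, Rakhlin, and Simchowitz give regret
  $\tilde O(T^{2/3})$ for affine discontinuities and exponents approaching one
  for polynomial discontinuities.

  We determine the best regret exponent for two kinds of oracle. Suppose each
  loss varies by at most $\alpha r^\beta$ in expectation on any ball of radius
  $r$. If the oracle can add a linear function to the losses, as in prior work,
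  the optimal exponent is $2/(2+\beta)$. Our lower bound holds for every
  learner making $2^{o(d)}$ queries, so $T^{2/3}$ cannot be improved in this
  model. If the oracle can instead add weighted halfspace indicators, we obtain
  regret $O(\sqrt{dT\log(\alpha T)/\beta})$ with one call per round, and we
  extend this bound to semi-bandit feedback. For linear classifiers and linear
  policies, the second oracle reduces to ordinary cost-sensitive classification.
  This gives oracle-efficient $\tilde O(\sqrt T)$ regret for agnostic
  classification and adversarial contextual bandits when the contexts are chosen
  adaptively and are only directionally smooth.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\paragraph{Overview.} This paper asks how much regret a learner must accept when
it faces discontinuous losses and its only tool for searching the parameter
space is an offline optimizer. Discontinuities arise whenever a parameter
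controls a discrete decision, such as the label of an example, the next step of
a combinatorial algorithm, or the active mode of a dynamical system. Worst-case
losses of this kind force linear regret. A small amount of noise in the data
changes this, because it prevents the discontinuities from accumulating in one
place. \citet{BDV18} called this property dispersion and showed that it lets
exponential weights achieve regret of order $\sqrt T$. \citet{BDP20} obtained
the same rate when the learner sees only one piece of each loss.

These algorithms sample from a distribution on the parameter space, which is a
different task from finding the best parameter for a given dataset. Solvers for
the second task are widely available, so one would like an
\emph{oracle-efficient} algorithm that uses only such a solver. Generic
oracle-efficient algorithms for smoothed data \citep{BDGR22,HHSY22} pay
polynomially for a density ratio that is often exponential in the dimension.
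\citet{BRS23} avoided this cost for piecewise continuous losses by adding a
random linear function to the oracle's objective. Their regret is polynomial in
the dimension, but it grows as $T^{2/3}$ when the pieces have affine boundaries
and faster when they have polynomial boundaries. It also depends polynomially on
the inverse noise level, where exponential weights pays only a logarithm.

We show that both of these costs come from the linear perturbation. No efficient
learner can avoid them using only dispersion and an oracle with a linear term.
Both disappear from the regret if the perturbation may be a weighted sum of
halfspace indicators. For linear classifiers, such a perturbation is just a set
of synthetic training examples.

\paragraph{Problem Setup.} The parameter space $\Theta$ is a nonempty subset of
the Euclidean unit ball of $\R^d$, and we write
$B(\theta,r)=\{\theta'\in\Theta:\norm{\theta'-\theta}\le r\}$. The game lasts
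$T\ge2$ rounds. In round $t$ the adversary draws a loss
$\ell_t:\Theta\to[0,1]$ and a partition of $\Theta$ into at most $M$
\emph{feedback sets}. Their distribution may depend on the entire history,
including the learner's earlier coin flips. The learner draws $\theta_t\in\Theta$
using fresh randomness and pays $\ell_t(\theta_t)$. Writing $A_t(\theta)$ for the
feedback set containing $\theta$, the learner then receives the set
$A_t(\theta_t)$ and the function
$f_t(\theta)=\ell_t(\theta)\ind{\theta\in A_t(\theta_t)}$. This is the
semi-bandit model of \citet{BDP20}, and $M=1$ is full information. The regret is
$\sum_t\ell_t(\theta_t)-\inf_{\theta\in\Theta}L_T(\theta)$, where
$L_t=\ell_1+\dots+\ell_t$.

The received sets and functions are black boxes. The learner may test membership
in the sets, evaluate the functions at points of its choice, and call one of the
following oracles, which minimize over $\theta\in\Theta$:
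\begin{align*}
  \text{\emph{linear oracle}:}\quad
    &\sum_{s<t}\lambda_sf_s(\theta)+\ip{\xi}{\theta},\\
  \text{\emph{halfspace oracle}:}\quad
    &\sum_{s<t}\lambda_sf_s(\theta)+\sum_{i=1}^Hc_i\ind{\ip{v_i}{\theta}\ge b_i}.
\end{align*}
The learner chooses the real numbers $\lambda_s,c_i,b_i$ and the vectors
$\xi,v_i$. An oracle is a fixed function of its query and may break ties
arbitrarily. If the infimum is not attained, the linear oracle returns a point
whose value is within $1$ of it, and the halfspace oracle returns a point from an
optimal cell of the partition induced by the $H$ halfspaces. Our algorithms need
only these weaker guarantees and use only nonnegative $\lambda_s$. We assume
throughout that the suprema and oracle outputs we consider are measurable. The
notation $\tilde O$ hides logarithmic factors.

\paragraph{Main Results and Techniques.} We use a per-round form of dispersion
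that suits adaptive adversaries. Define
$\osc_t(\theta,r)=\sup_{\theta'\in B(\theta,r)}|\ell_t(\theta')-\ell_t(\theta)|$
if $B(\theta,r)\subseteq A_t(\theta)$, and $\osc_t(\theta,r)=1$ otherwise.

\begin{definition}\label{def:disp}
  Let $\alpha\ge1$ and $\beta\in(0,1]$. An adversary is
  \emph{$(\alpha,\beta)$-dispersed} if for every round $t$, every
  $\theta\in\Theta$, and every $r\ge0$,
  \[
    \E[\osc_t(\theta,r)\mid\text{history before round }t]\le\alpha r^\beta.
  \]
\end{definition}

Smoothed affine boundaries give $\beta=1$, and smoothed polynomial boundaries of
degree $q$ give $\beta=1/q$ (Section~\ref{sec:apps}). A parameter space of
radius $R>1$ can be rescaled at the cost of replacing $\alpha$ by
$\alpha R^\beta$. Definition~\ref{def:disp} implies the pseudo-isometry and
bracketing conditions of \citet{BRS23} for the pseudo-metric
$|\ell_t(\theta)-\ell_t(\theta')|$, with small balls as the brackets. Our lower
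bound therefore applies to their general framework.

\itparagraph{Optimal Regret with a Halfspace Oracle.} Our algorithm follows a
perturbed leader. The perturbation slices the parameter space into thin slabs in
several random directions and gives each slab an independent Gaussian bonus.
Section~\ref{sec:halfspace} establishes the following guarantee.

\begin{theorem}\label{thm:main}
  Against any $(\alpha,\beta)$-dispersed adversary, Algorithm~\ref{alg:slab}
  with $r=(\alpha\sqrt T)^{-1/\beta}$ has expected regret
  \[
    O\Bigl(\sqrt{dMT\log(\alpha T)/\beta}\Bigr).
  \]
  It makes at most $M+1$ calls per round to the halfspace oracle in expectation,
  and exactly one if $M=1$. Each call involves
  $\tilde O\bigl(d^{3/2}(\alpha\sqrt T)^{1/\beta}\bigr)$ halfspaces.
\end{theorem}

This matches the rate of the sampling-based algorithm of \citet{BDP20}. For
$M=1$ it is optimal up to the logarithmic factor, even among computationally
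unbounded learners.

\itparagraph{The Exact Exponent for Linear Oracles.} In
Section~\ref{sec:linear} we show that the linear oracle is strictly weaker, and
we determine by how much.

\begin{theorem}\label{thm:linear}
  Consider the full-information game with a linear oracle.
  \begin{enumerate}[label=(\alph*),nosep]
  \item There is a learner that makes one oracle call per round and has expected
    regret at most $5\,d^{\beta/(2+\beta)}(\alpha T)^{2/(2+\beta)}$ against any
    $(\alpha,\beta)$-dispersed adversary.
  \item Let $\Theta$ be the unit ball and $d\ge4+\log_2(T(T+Q))$. For every
    randomized learner that makes at most $Q$ oracle calls and evaluations in
    total, there are a linear oracle and an $(\alpha,\beta)$-dispersed sequence
    of independent $\{0,1\}$-valued losses for which its expected regret is at
    least
    \[
      \frac14\Bigl\lfloor\min\Bigl\{T,\ \frac{(\alpha T)^{2/(2+\beta)}}{30}\Bigr\}\Bigr\rfloor.
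    \]
  \end{enumerate}
\end{theorem}

When $Q$ is polynomial in $T$, part (b) already applies in dimension
$O(\log T)$. There the two parts, together with the trivial bound $T$, agree up
to a factor $O(\log^{1/3}T)$. The hard instance is a sequence of nested layers
of small balls. Each layer lies in the convex hull of the previous one, so a
linear perturbation cannot expose it before the adversary does.

\itparagraph{Applications.} Section~\ref{sec:apps} gives
$\tilde O(\sqrt{dT})$ regret for piecewise continuous losses with affine or
polynomial boundaries of any fixed degree. It also shows that for linear
classifiers and policies, the halfspace oracle can be implemented by the usual
cost-sensitive classification oracle in the same dimension. We obtain
$\tilde O(\sqrt{dMT})$ regret for contextual bandits with $M$ actions, arbitrary
costs, and adaptively chosen, directionally smooth contexts.

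\itparagraph{Explicit Comparison for Linear Classification.} Suppose an adaptive
adversary supplies examples in the unit ball whose one-dimensional marginals have
density $O(1/\sigma)$, and labels them arbitrarily. The available guarantees
against the best linear classifier are as follows.

\vspace{0.4em}
\begin{itemize}[nosep,leftmargin=*]
\item \textit{Sampling.} Exponential weights has regret $\tilde O(\sqrt{dT})$,
  but its density can have $T^{\Theta(d)}$ pieces.
\item \textit{Generic oracle-efficient methods.} The regret of
  \citep{BDGR22,HHSY22} grows as $\sqrt T$ times a power of the density ratio to
  a fixed base measure. This ratio can be exponential in $d$, or infinite.
\item \textit{Linear perturbations.} The regret of \citep{BRS23} is
  $\tilde O(T^{2/3})$ times a polynomial in $d$ and $1/\sigma$.
\item \textit{Slab perturbations.} Our regret is $O(\sqrt{dT\log(T/\sigma)})$,
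  using $2d$ weighted classification calls per round with
  $\tilde O(d^2\sqrt T/\sigma)$ synthetic examples each.
\end{itemize}

\paragraph{Related Work.} \citet{CK17} studied online optimization of smoothed
piecewise constant functions on an interval. \citet{BDV18} and \citet{BDP20}
treated piecewise Lipschitz functions in any dimension. From the latter we take
the feedback model and the idea of weighting an observed piece by its inverse
probability, so that the second-order term in the regret is a sum of $M$ bounded
terms. \citet{BS22} introduced directional smoothness and obtained efficient
algorithms with logarithmic dependence on the smoothness parameter for noiseless
linear classification. The work of \citet{BRS23} is the closest to ours.

Following the perturbed leader is due to \citet{KV05}. \citet{HK16} showed that
an optimization oracle alone does not make online learning efficient. Their hard
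instance is a chain of hidden experts, each of which can be found only once it
has stopped being useful. \citet{AGH19} showed that adding a linear term to the
oracle removes this barrier for Lipschitz losses, and \citet{SN20} improved
their regret to order $\sqrt T$. Part (a) of Theorem~\ref{thm:linear} is a short
argument in the style of \citep{AGH19,BRS23}, which we include to fix the
exponent. Part (b) follows the hidden-chain strategy of \citep{HK16}. The new
ingredient is a geometry in which the chain stays hidden from linear
perturbations.

Implementing a perturbation by synthetic examples goes back at least to
\citet{SKS16} and \citet{DHL17}. The separator bounds of \citep{SKS16} grow
polynomially with the number of synthetic examples, whereas our regret grows only
logarithmically with it. Our stability lemma uses a Gaussian conditioning
argument like that of \citet{BDGR22}. We need a version that is relative to the
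probability of each feedback set, and we obtain it from a hazard rate bound, as
\citet{ALT15} do for independent perturbations. To estimate importance weights we
use geometric resampling \citep{NB13} with implicit exploration
\citep{KNVM14,Neu15}.

For general hypothesis classes, \citet{BH26} recently obtained oracle-efficient
$\tilde O(\sqrt T)$ regret for classification with i.i.d.\ inputs.
\citet{BaH26} did so for contextual bandits with i.i.d.\ contexts that the
learner can sample, and \citet{VBRS26} handled smoothed inputs with an unknown
base measure. These results assume i.i.d.\ inputs or a bounded density ratio, so
they do not cover dispersed or directionally smooth adversaries with polynomial
dependence on the dimension. Ours in turn need a finite-dimensional
parameterization.

\section{Semi-bandit Optimization with a Halfspace Oracle}
\label{sec:halfspace}

In this section we construct the perturbation and bound the regret of the
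resulting algorithm. Under a linear perturbation, nearby parameters receive
almost the same noise. We want any two parameters more than $r$ apart to receive
noise with correlation at most $1/2$, even when $r$ is very small.

Fix $r\in(0,1]$ and let $\delta=r/(20\sqrt d)$. Draw
$m=\lceil C(d+\log T)\rceil$ independent uniform unit vectors $u_1,\dots,u_m$,
where $C$ is the absolute constant from Lemma~\ref{lem:cells}. These directions
stay fixed for the whole game. The \emph{code} of $\theta$ is the list of slab
indices $j_k(\theta)=\lfloor\ip{u_k}{\theta}/\delta\rfloor$ for $k=1,\dots,m$.
A \emph{cell} is a maximal nonempty set of parameters with the same code. We let
$\kappa(\theta,\theta')$ be the fraction of positions in which two codes agree,
and we use the same notation for cells. Set
\[
  H=2m\lceil1/\delta\rceil,\qquad \Lambda=d\log(H+1)+\log T .
\]

\begin{lemma}\label{lem:cells}
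  There are at most $(H+1)^d$ cells. If $C$ is a large enough absolute constant,
  then with probability at least $1-1/T$ over the directions,
  $\kappa(\theta,\theta')\le1/2$ for all $\theta,\theta'$ with
  $\norm{\theta-\theta'}>r$.
\end{lemma}

Given independent standard Gaussians $g_{k,j}$ and a scale $\nu>0$, the
\emph{slab perturbation} is
\[
  Z(\theta)=\frac{\nu}{\sqrt m}\sum_{k=1}^m g_{k,j_k(\theta)}.
\]
It is constant on cells and has covariance $\nu^2\kappa(\theta,\theta')$. Up to
an additive constant it equals
\[
  \frac{\nu}{\sqrt m}\sum_{k=1}^m\ \sum_{j=1-\lceil1/\delta\rceil}^{\lceil1/\delta\rceil}
  (g_{k,j}-g_{k,j-1})\,\ind{\ip{u_k}{\theta}\ge j\delta},
\]
which is a weighted sum of $H$ halfspace indicators. We write
$\textsc{Leader}(L)$ for the procedure that draws a fresh $Z$ and calls the
halfspace oracle on $L-Z$.

\begin{algorithm}
\noindent\textbf{Parameter:} Radius $r\in(0,1]$.
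\begin{enumerate}[nosep,leftmargin=*]
\item Draw $u_1,\dots,u_m$. Set $\nu=\sqrt{MT}$,
  $\gamma=\min\{1,\sqrt{\Lambda/(MT)}\}$, and $\hat L_0=0$.
\item For $t=1,\dots,T$:
  \begin{enumerate}[nosep,leftmargin=*]
  \item Play $\theta_t=\textsc{Leader}(\hat L_{t-1})$ and receive
    $A_t(\theta_t)$ and $f_t$.
  \item Run independent trials, each consisting of a call to
    $\textsc{Leader}(\hat L_{t-1})$ and a coin that lands heads with probability
    $\gamma$. Stop when the point lies in $A_t(\theta_t)$ or the coin is heads,
    and let $s_t$ be the number of trials. (If $M=1$, then $s_t=1$ and no trial
    is needed.)
  \item Set $\hat L_t=\hat L_{t-1}+s_tf_t$.
  \end{enumerate}
\end{enumerate}
\caption{Follow the Slab-perturbed Leader}
\label{alg:slab}
\end{algorithm}

The analysis rests on a stability property. Fix a bounded function $L$ on
$\Theta$, and for a cell $c$ let $L(c)=\inf_{\theta\in c}L(\theta)$. Distinct
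cells have distinct codes, so almost surely a unique cell $c^*$ minimizes
$L(c)-Z(c)$. Call a draw of $Z$ \emph{$s$-fragile} if some cell $c'$ with
$\kappa(c^*,c')\le1/2$ satisfies $L(c')-Z(c')\le L(c^*)-Z(c^*)+s$.

\begin{lemma}\label{lem:stable}
  For any fixed directions, any bounded $L$, any $s>0$, and any collection
  $\mathcal A$ of cells,
  \[
    \Pr(c^*\in\mathcal A\text{ and $Z$ is $s$-fragile})
    \le\frac{4s\sqrt{2\Lambda}}{\nu}\Pr(c^*\in\mathcal A)+\frac1T.
  \]
\end{lemma}
\begin{proof}[Proof sketch]
  Fix a cell $c$ and condition on the part of $Z$ that is independent of $Z(c)$.
  Then $c$ is the leader exactly when $Z(c)$ exceeds a threshold. Raising $Z(c)$
  by a further $2s$ puts every weakly correlated cell at least $s$ behind. The
  Gaussian hazard rate bounds the probability of this window relative to the
  probability of exceeding the threshold.
\end{proof}

The factor $\Pr(c^*\in\mathcal A)$ is what makes semi-bandit feedback work. A
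feedback set of probability $p$ is observed with probability $p$ and receives a
weight of about $1/p$, which enters the analysis squared. The lemma supplies the
second factor of $p$, so every feedback set contributes the same amount to the
regret bound.

\begin{theorem}\label{thm:slab}
  For any $r\in(0,1]$ and any $(\alpha,\beta)$-dispersed adversary, the expected
  regret of Algorithm~\ref{alg:slab} is at most
  $18\sqrt{MT\Lambda}+3\alpha Tr^\beta$. Moreover, $\E[s_t]\le M$ for every $t$.
\end{theorem}

Appendix~\ref{app:halfspace} proves these statements and derives
Theorem~\ref{thm:main} from them.

The factor $\sqrt{dT}$ is necessary when $\Theta$ is the unit ball, $\alpha\ge2$,
and $T\ge d$. Choose $2^d$ points $y_i\in\Theta$ at pairwise distance at least
$1/2$, and use the $2$-Lipschitz losses
$\frac12+\frac12\sum_i\epsilon_{t,i}\max\{0,1-4\norm{\theta-y_i}\}$ with
independent random signs $\epsilon_{t,i}$. Every learner has expected loss $T/2$,
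while the best $y_i$ has expected loss $T/2-\Omega(\sqrt{dT})$, as in the
standard lower bound for prediction with expert advice \citep{CL06}.

\section{The Limits of Linear Oracles}
\label{sec:linear}

In this section feedback is full information and the learner has a linear
oracle. For the upper bound in Theorem~\ref{thm:linear}, the learner minimizes
$L_{t-1}(\theta)-\eta\ip{g}{\theta}$ for a fresh standard Gaussian vector $g$.
Ignoring factors of $d$, the parameters within $1$ of the minimum form a set of
expected diameter $\eta^{-1/2}$. One more loss can move the leader only within
this set, so the regret is about $\eta+\alpha T\eta^{-\beta/2}$. Optimizing
$\eta$ gives the exponent $2/(2+\beta)$.

For the lower bound, let $\Theta$ be the unit ball. The construction has two
steps:
\begin{enumerate}[nosep]
\item Build $n$ layers of balls of radius $\rho\approx n^{-1/2}$ such that a
  linear oracle never reveals the next layer.
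\item Spend about $\rho^{-\beta}/\alpha$ rounds on each layer. This is enough
  time for a dispersed adversary to charge the learner one unit for missing it.
\end{enumerate}
Balancing $n\rho^{-\beta}/\alpha\approx T$ gives
$n\approx(\alpha T)^{2/(2+\beta)}$. The first step uses many disjoint nets of the
sphere.

\begin{lemma}\label{lem:nets}
  Let $d\ge2$ and $0<\tau\le1$. There are $J\ge2^{d-1}$ disjoint finite subsets
  $N_1,\dots,N_J$ of the unit sphere such that distinct points of their union
  are at least $\tau/2$ apart, and every unit vector is within $6\tau$ of each
  $N_a$.
\end{lemma}

We call the indices $a\in\{1,\dots,J\}$ \emph{colors}. Given $n\le2^{d-1}$, set
$\tau=1/\sqrt{60n}$ and $\rho=\tau/10$. Draw colors $a_1,\dots,a_n$ uniformly
without replacement, and define the \emph{layers}
\[
  C_k=R_kN_{a_k},\qquad R_k=\frac34-\frac{k}{4n},\qquad k=1,\dots,n.
\]
The convex hull of a $6\tau$-net misses only an $O(\tau^2)$ shell of the ball,
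which is why order $\tau^{-2}$ layers fit. A loss has \emph{level $k\ge1$} if it
has the form
\[
  \theta\mapsto\varphi\bigl(\dist(\theta,\ C_k\cup\dots\cup C_n)\bigr),
\]
where the \emph{profile} $\varphi:[0,\infty)\to[0,1]$ is constant on
$(\rho,\infty)$. The zero loss has level $0$.

\begin{lemma}\label{lem:hide}
  Suppose the levels $k_1,\dots,k_T$ and the profiles of the losses are chosen
  independently of the colors and of the learner. There is a linear oracle such
  that, for any learner making at most $Q$ oracle calls and evaluations, the
  following holds with probability at least $1-n(T+Q)/2^{d-1}$. In every round
  $t$, we have $\dist(\theta_t,C_j)>\rho$ for all
  $j>\max\{0,k_1,\dots,k_{t-1}\}$.
\end{lemma}
\begin{proof}[Proof sketch]
  Losses of level at most $k$ look the same around every point of
  $C_k\cup\dots\cup C_n$. Since the deeper layers lie in the convex hull of
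  $C_k$, the oracle never needs to return a point near them. The learner is left
  to guess their colors, and one evaluation tests at most one color.
\end{proof}

Appendix~\ref{app:linear} contains the full proofs, including that of
Theorem~\ref{thm:linear}. The same lemma shows that the linear dependence on the
Lipschitz constant in \citep{SN20} cannot be avoided with this oracle, even for
bounded losses.

\begin{corollary}\label{cor:lip}
  Let $\Theta$, $d$, and $Q$ be as in Theorem~\ref{thm:linear}(b), and let
  $G\ge1$. For every learner making at most $Q$ queries, there are a linear
  oracle and a fixed sequence of $G$-Lipschitz losses with values in $[0,1]$ for
  which its expected regret is at least $\min\{T,G\sqrt T\}/90$.
\end{corollary}

With a halfspace oracle, Theorem~\ref{thm:main} gives regret
$O(\sqrt{dT\log(GT)})$ on these losses. Both lower bounds concern black-box
losses with exponentially many pieces. They rule out better guarantees based on
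dispersion or the Lipschitz constant alone. They do not constrain algorithms that
exploit an explicit description of a particular loss family.

\section{Applications to Smoothed Prediction and Decision Making}
\label{sec:apps}

We now apply Theorem~\ref{thm:main} to two families of problems. In each case the
adversary chooses the distribution of the round's features from the history. It
chooses everything else after seeing those features, but without seeing
$\theta_t$. All probabilities below are conditional on the history, and
$\sigma\in(0,1]$.

\subsection{Piecewise Continuous Losses}

Write $\theta=(\theta_0,w_1,\dots,w_K)$. Round $t$ has a feature vector $x_t$
with $\norm{x_t}\le D$. The signs of $\ip{w_1}{x_t},\dots,\ip{w_K}{x_t}$
determine a \emph{mode}, and within each mode the loss is a $G$-Lipschitz function
of $\theta_0$ with values in $[0,1]$. The learner sees either the whole loss
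($M=1$) or only its restriction to the mode that was played ($M$ is the number of
modes). We assume that
\begin{equation}\label{eq:smooth}
  \Pr\bigl(|\ip{w_i}{x_t}|\le\epsilon\bigr)\le\epsilon^\beta/\sigma
  \qquad\text{for all $\theta\in\Theta$, $i\le K$, and $\epsilon>0$.}
\end{equation}
With $\beta=1$, this is what directional smoothness provides. When $x_t$ lists
the monomials of degree at most $q$ in an underlying input, the polynomial
smoothness of \citet{BRS23} provides it with $\beta=1/q$.

\begin{lemma}\label{lem:piecewise}
  Under \eqref{eq:smooth}, the adversary is $(\alpha,\beta)$-dispersed with
  $\alpha=1+G^\beta+KD^\beta/\sigma$.
\end{lemma}
\begin{proof}
  If $|\ip{w_i}{x_t}|>Dr$ for every $i$, then the mode is constant on
  $B(\theta,r)$ and $\osc_t(\theta,r)\le\min\{1,Gr\}\le(Gr)^\beta$. By a union
  bound, this condition fails with probability at most $K(Dr)^\beta/\sigma$.
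\end{proof}

\begin{corollary}
  Under \eqref{eq:smooth} with $\beta=1/q$, Algorithm~\ref{alg:slab} has expected
  regret $O(\sqrt{qdMT\log(\alpha T)})$, with $\alpha$ as in
  Lemma~\ref{lem:piecewise}.
\end{corollary}

Thus the degree of the boundaries no longer affects the exponent of $T$ in the
regret. It does affect the number of halfspaces in a query, which is polynomial
for each fixed $q$.

\subsection{Linear Classifiers and Linear Policies}

A context is a list $x=(x_1,\dots,x_M)$ of vectors in $\R^d$, where $M\ge2$. The
policy $\pi_\theta$ chooses the action $a$ maximizing $\ip{\theta}{x_a}$, with
ties going to the smallest index. A \emph{cost-sensitive classification oracle}
takes a list of contexts with real cost vectors and returns a $\theta\in\R^d$ of
least total cost. For $M=2$ and contexts $(x,0)$, this is weighted empirical risk
minimization for linear classifiers. Positive scaling does not change
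$\pi_\theta$, so we can represent every nonzero parameter by taking
$\Theta=\{\theta:\norm{\theta}_\infty=1/\sqrt d\}$.

\begin{lemma}\label{lem:implement}
  Suppose each $f_s(\theta)$ is the cost of $\pi_\theta$ on a known context with
  a known cost vector. Then a halfspace oracle query with $H$ halfspaces can be
  answered by $2d$ calls to the cost-sensitive classification oracle, each on at
  most $T+H+2d$ examples in dimension $d$.
\end{lemma}
\begin{proof}[Proof sketch]
  On a face of the cube, every halfspace agrees with one through the origin, and
  such a halfspace is the set of policies that choose the first action on a
  synthetic context. Heavily weighted examples confine the oracle to one face at
  a time.
\end{proof}

\begin{corollary}\label{cor:linear}
  The following bounds are achievable with a cost-sensitive classification
  oracle and time polynomial in $d$, $M$, $T$, and $1/\sigma$ in expectation.
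  Regret is measured against the best nonzero $\theta$.
  \begin{enumerate}[label=(\alph*),nosep]
  \item \emph{Classification.} Suppose $\norm{x_t}\le1$ and
    $\Pr(|\ip{w}{x_t}|\le\epsilon)\le\epsilon/\sigma$ for all unit $w$ and all
    $\epsilon>0$. For arbitrary labels, the expected regret is
    $O(\sqrt{dT\log(T/\sigma)})$, using $2d$ oracle calls per round.
  \item \emph{Contextual bandits.} Suppose $\norm{x_{t,a}}\le1$ and
    $\Pr(|\ip{w}{x_{t,a}-x_{t,b}}|\le\epsilon)\le\epsilon/\sigma$ for all
    $a\ne b$, all unit $w$, and all $\epsilon>0$. For arbitrary costs in $[0,1]$,
    of which only the chosen action's is revealed, the expected regret is
    $O(\sqrt{dMT\log(T/\sigma)})$, using at most $2d(M+1)$ oracle calls per round
    in expectation.
  \end{enumerate}
\end{corollary}

The learner needs no samples from, and no base measure for, the context
distributions. The proofs are in Appendix~\ref{app:apps}.

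\section{Conclusion}

We determined the optimal regret exponent for oracle-efficient optimization of
dispersed losses under two oracles. With linear perturbations it is
$2/(2+\beta)$, which explains the $T^{2/3}$ rate in earlier work. With halfspace
perturbations it is $1/2$, and the regret matches that of exponential weights
under both full-information and semi-bandit feedback. For linear classifiers and
policies, ordinary cost-sensitive classification suffices. We have not determined
the optimal dependence on $d$ for linear oracles, the exponent for oracles that
accept convex perturbations, or whether the number of halfspaces in a query can
be made logarithmic in $\alpha$.

\clearpage
\appendix

\section{Appendix for the Halfspace Oracle (Section~\ref{sec:halfspace})}
\label{app:halfspace}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
  The code of $\theta$ is determined by which of $H$ closed halfspaces contain
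  it. Points of $\R^d$ realize at most $\sum_{i\le d}\binom Hi\le(H+1)^d$ such
  patterns, which proves the first claim.

  Fix a unit vector $v$, and write a uniform unit vector as $u=g/\norm g$ with
  $g$ standard Gaussian. The Gaussian density is at most $0.4$ and
  $\E\norm g^2=d$, so
  \[
    \Pr\Bigl(|\ip uv|<\frac1{20\sqrt d}\Bigr)
    \le\Pr\bigl(|\ip gv|<\tfrac15\bigr)+\Pr(\norm g^2>16d)
    \le0.16+\tfrac1{16}<\tfrac14 .
  \]
  As $v$ varies, these events are intersections of two halfspaces in $u$, so they
  form a class of VC dimension $O(d)$. For a class of VC dimension $V$, a sample
  of size $O((V+\log T)/\epsilon^2)$ estimates all probabilities to within
  $\epsilon$ with probability at least $1-1/T$ \citep[Theorem~6.8]{SB14}. Take
  $\epsilon=1/4$. On this event, for every vector $y$, at least half of the
  directions satisfy $|\ip{u_k}y|\ge\norm y/(20\sqrt d)$. If
  $\norm{\theta-\theta'}>r$, these directions have
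  $|\ip{u_k}{\theta-\theta'}|>\delta$, and so $j_k(\theta)\ne j_k(\theta')$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
  Assume there are at least two cells, since otherwise no draw is fragile. Fix a
  cell $c$ and let $X=Z(c)/\nu$, a standard Gaussian. For $c'\ne c$, define
  $W(c')=Z(c')-\kappa(c,c')Z(c)$. These variables are jointly Gaussian with $X$
  and uncorrelated with it, so the vector $W$ is independent of $X$. Since
  $\kappa(c,c')<1$, the gap between $c'$ and $c$ can be written as
  \[
    \bigl(L(c')-Z(c')\bigr)-\bigl(L(c)-Z(c)\bigr)
    =\nu\bigl(1-\kappa(c,c')\bigr)(X-x_{c'}),
    \qquad
    x_{c'}=\frac{L(c)-L(c')+W(c')}{\nu(1-\kappa(c,c'))}.
  \]
  Condition on $W$ and let $x_0=\max_{c'\ne c}x_{c'}$. Up to a null event,
  $c^*=c$ if and only if $X\ge x_0$. In that case the gap to any cell with
  $\kappa(c,c')\le1/2$ is at least $\nu(X-x_0)/2$. Therefore, if $c^*=c$ and $Z$
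  is $s$-fragile, then $x_0\le X\le x_0+2s/\nu$.

  Let $\phi$ be the standard Gaussian density and $z=\sqrt{2\Lambda}\ge1$. The
  standard hazard rate bound states that
  $\phi(x)\le(1+\max\{x,0\})\Pr(X\ge x)$ for all real $x$. Hence
  $\phi(x)\le2z\Pr(X\ge x_0\mid W)$ whenever $x_0\le x\le z$, and
  \[
    \Pr\bigl(x_0\le X\le x_0+2s/\nu\mid W\bigr)
    \le\frac{4sz}{\nu}\Pr(X\ge x_0\mid W)+\Pr(X>z).
  \]
  The last term is at most $e^{-z^2/2}=1/(T(H+1)^d)$. Averaging over $W$ gives
  \[
    \Pr(c^*=c\text{ and $Z$ is $s$-fragile})
    \le\frac{4sz}{\nu}\Pr(c^*=c)+\frac1{T(H+1)^d}.
  \]
  Summing over the at most $(H+1)^d$ cells in $\mathcal A$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slab}]
  Condition on the history before round $t$, on $\ell_t$, and on the feedback
  partition. For a feedback set $A$, let $p_A$ be the probability that
  $\textsc{Leader}(\hat L_{t-1})$ lies in $A$. The learner observes $A$ with
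  probability $p_A$. Given this, $s_t$ is geometric with success probability
  $q_A=1-(1-p_A)(1-\gamma)$, so
  \begin{equation}\label{eq:geom}
    p_A\le q_A\le p_A+\gamma,\qquad
    \E[s_t\mid A]=1/q_A,\qquad
    \E[s_t^2\mid A]\le2/q_A^2 .
  \end{equation}
  In particular $\E[s_t]=\sum_Ap_A/q_A\le M$.

  For the regret bound we may assume $M\le T$ and $\Lambda<MT$, since otherwise
  the bound exceeds $T$. We also condition on directions for which the conclusion
  of Lemma~\ref{lem:cells} holds, which costs at most $1$ in expected regret.
  Every cell then has diameter at most $r$. Let $z=\sqrt{2\Lambda}$ and
  $\epsilon=4z/\nu$, and define the potential
  \[
    \Phi(L)=\E_Z\inf_{\theta\in\Theta}\bigl(L(\theta)-Z(\theta)\bigr).
  \]
  Since $Z$ has mean zero, $\Phi(L)\le\inf L$. Since $Z$ takes at most
  $e^\Lambda$ values, each Gaussian with variance $\nu^2$, we have
  $\Phi(0)\ge-\nu z$. We bound $\E\Phi(\hat L_T)$ from below by the learner's
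  loss and from above by the best parameter's loss.

  \itparagraph{Lower Bound.} Keep the conditioning from the start of the proof,
  and let $\ell^-(\theta)=\max\{0,\ell_t(\theta)-\osc_t(\theta,r)\}$. If
  $\ell^-(\theta)>0$, then $B(\theta,r)\subseteq A_t(\theta)$ and
  $\ell_t\ge\ell^-(\theta)$ on $B(\theta,r)$.

  Fix a feedback set $A$ and a number $s>0$, and let
  $L'=\hat L_{t-1}+s\ell_t\mathbb I_A$. Draw $Z$ independently, let $c^*$ be the
  leading cell for $\hat L_{t-1}-Z$, and let $\theta\in c^*$ be the oracle's
  answer. We claim that
  \begin{equation}\label{eq:step}
    \inf(L'-Z)-\inf(\hat L_{t-1}-Z)
    \ge s\,\ell^-(\theta)\,\ind{\theta\in A}\,\ind{Z\text{ is not $s$-fragile}}.
  \end{equation}
  The left side is nonnegative, so suppose the right side is positive. Every
  point of $B(\theta,r)$ lies in $A$, and its objective value increases by at
  least $s\ell^-(\theta)$. Every other point lies in a cell $c'$ with
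  $\kappa(c^*,c')\le1/2$, so its value was already more than
  $s\ge s\ell^-(\theta)$ above the infimum. This proves \eqref{eq:step}.

  If $\theta\in A$ and $\ell^-(\theta)>0$, then
  $c^*\subseteq B(\theta,r)\subseteq A$. Apply Lemma~\ref{lem:stable} to the
  collection of cells contained in $A$, noting that
  $\Pr(c^*\subseteq A)\le p_A$. With
  $\mu_A=\E[\ell^-(\theta)\ind{\theta\in A}]\le p_A$, taking expectations in
  \eqref{eq:step} gives
  \[
    \Phi(L')-\Phi(\hat L_{t-1})\ge s\mu_A-\epsilon s^2p_A-s/T .
  \]
  Now average over the observed set and over $s=s_t$, using \eqref{eq:geom}:
  \[
    \E\bigl[\Phi(\hat L_t)-\Phi(\hat L_{t-1})\bigr]
    \ge\sum_Ap_A\Bigl(\frac{\mu_A}{q_A}-\frac{2\epsilon p_A}{q_A^2}-\frac1{Tq_A}\Bigr)
    \ge\sum_A\mu_A-M\Bigl(\gamma+2\epsilon+\frac1T\Bigr).
  \]
  The last step uses $\mu_A(1-p_A/q_A)\le q_A-p_A\le\gamma$. The sum
  $\sum_A\mu_A$ is the conditional expectation of $\ell^-(\theta_t)$. Given the
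  history, $\theta_t$ is independent of the adversary's draw, so dispersion gives
  $\E\ell^-(\theta_t)\ge\E\ell_t(\theta_t)-\alpha r^\beta$. Summing over $t$,
  \begin{equation}\label{eq:lower}
    \E\Phi(\hat L_T)\ge\E\sum_{t=1}^T\ell_t(\theta_t)
      -\nu z-MT(\gamma+2\epsilon)-M-\alpha Tr^\beta .
  \end{equation}

  \itparagraph{Upper Bound.} Let $P\subseteq\Theta$ be an $r$-net of size at most
  $(3/r)^d\le e^\Lambda$, and let $O(\theta)=\sum_t\osc_t(\theta,r)$. If
  $\theta\in P$ is within $r$ of $\theta^*$, then
  $L_T(\theta)\le L_T(\theta^*)+O(\theta)$. Therefore
  \[
    \Phi(\hat L_T)\le\inf\hat L_T
    \le\inf L_T+\max_{\theta\in P}O(\theta)
      +\max_{\theta\in P}\bigl(\hat L_T(\theta)-L_T(\theta)\bigr).
  \]
  We bound both maxima using
  $\E\max_\theta Y_\theta\le\log\sum_\theta\E e^{Y_\theta}$. Since $e^y\le1+2y$
  on $[0,1]$, applying dispersion round by round gives
  $\E e^{O(\theta)}\le\exp(2\alpha Tr^\beta)$. So the first maximum has
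  expectation at most $\Lambda+2\alpha Tr^\beta$.

  For the second, fix $\theta$ and condition as at the start of the proof. Write
  $p$ and $q$ for $p_A$ and $q_A$ with $A=A_t(\theta)$, and let
  $y=\gamma\ell_t(\theta)$. Since $(1-\gamma)e^\gamma\le1$, we have
  $(1-q)e^y\le1-p$. If $p>0$, the moment generating function of the geometric
  distribution gives
  \[
    \E e^{\gamma s_tf_t(\theta)}=1+p\cdot\frac{e^y-1}{1-(1-q)e^y}\le e^y .
  \]
  If $p=0$, the left side equals $1$ and the same bound holds. Hence
  $\E\exp\bigl(\gamma(\hat L_T(\theta)-L_T(\theta))\bigr)\le1$, and the second
  maximum has expectation at most $\Lambda/\gamma$. Altogether,
  \begin{equation}\label{eq:upper}
    \E\Phi(\hat L_T)\le\E\inf L_T+\Lambda+\Lambda/\gamma+2\alpha Tr^\beta .
  \end{equation}

  \itparagraph{Combined Bound.} By \eqref{eq:lower} and \eqref{eq:upper}, the
  expected regret is at most
  \[
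    \Bigl(\nu z+\frac{8MTz}{\nu}\Bigr)+\Bigl(MT\gamma+\frac\Lambda\gamma\Bigr)
    +(M+\Lambda+1)+3\alpha Tr^\beta .
  \]
  The three brackets are at most $9\sqrt2$, $2$, and $3$ times
  $\sqrt{MT\Lambda}$, and $9\sqrt2+5<18$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  For $r=(\alpha\sqrt T)^{-1/\beta}$ we have $\alpha Tr^\beta=\sqrt T$ and
  $H=O\bigl((d+\log T)\sqrt d\,(\alpha\sqrt T)^{1/\beta}\bigr)$. The regret bound
  is trivial if $d>T$. Otherwise $\Lambda=O(d\log(\alpha T)/\beta)$, and the
  bound follows from Theorem~\ref{thm:slab}. Round $t$ uses $1+s_t$ oracle calls,
  or one call if $M=1$.
\end{proof}

\section{Appendix for Linear Oracles (Section~\ref{sec:linear})}
\label{app:linear}

\subsection{The Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(a)]
  Let $b=(\alpha T/d)^{2/(2+\beta)}$ and $\eta=b\sqrt d$. In round $t$, the
  learner draws a standard Gaussian vector $g$ and plays the oracle's answer for
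  $L_{t-1}(\theta)-\eta\ip g\theta$. Define
  \[
    h_t(\xi)=\sup_{\theta\in\Theta}\bigl(\ip\xi\theta-L_t(\theta)\bigr),
    \qquad
    S=\{\theta\in\Theta:\eta\ip g\theta-L_{t-1}(\theta)\ge h_{t-1}(\eta g)-1\}.
  \]
  Each $h_t$ is $1$-Lipschitz, and $\theta_t\in S$. Let $\Delta$ be the diameter
  of $S$.

  We first bound $\E\Delta$ given the history. Write $h=h_{t-1}$. For
  $\theta\in S$ and any $v$, we have $h(\eta g+v)\ge h(\eta g)-1+\ip v\theta$.
  Applying this with $v$ and $-v$ to two points $\theta,\theta'\in S$, in either
  order, gives
  \[
    |\ip v{\theta-\theta'}|\le2+h(\eta g+v)+h(\eta g-v)-2h(\eta g).
  \]
  Take $v=sg'$ with $g'$ an independent standard Gaussian. Average over $g'$,
  take the supremum over $\theta,\theta'\in S$, and then average over $g$. Since
  $\eta g\pm sg'$ is distributed as $\sqrt{\eta^2+s^2}\,g$,
  \[
    s\sqrt{2/\pi}\,\E\Delta
    \le2+2\bigl(\sqrt{\eta^2+s^2}-\eta\bigr)\E\norm g
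    \le2+s^2/b .
  \]
  With $s=\sqrt{2b}$ this gives $\E\Delta\le2\sqrt{\pi/b}\le4/\sqrt b$.

  Next, on $S$ the new loss is at least
  $\ell_t(\theta_t)-\osc_t(\theta_t,\Delta)$, and points outside $S$ are already
  more than $1$ from optimal. Hence
  \[
    h_{t-1}(\eta g)-h_t(\eta g)\ge\ell_t(\theta_t)-\osc_t(\theta_t,\Delta).
  \]
  Given the history, $g$ is independent of $\ell_t$. Dispersion and Jensen's
  inequality give
  $\E\osc_t(\theta_t,\Delta)\le\alpha\E\Delta^\beta\le4\alpha b^{-\beta/2}$. Put
  $\Psi_t=\E_gh_t(\eta g)$, with the losses held fixed. Summing over rounds,
  \[
    \E\sum_{t=1}^T\ell_t(\theta_t)\le\Psi_0-\E\Psi_T+4\alpha Tb^{-\beta/2}.
  \]
  Finally, $\Psi_0\le\eta\sqrt d=db$ and $-\Psi_T\le\inf L_T$. The expected
  regret is therefore at most
  $db+4\alpha Tb^{-\beta/2}=5d^{\beta/(2+\beta)}(\alpha T)^{2/(2+\beta)}$.
\end{proof}

\subsection{Hidden Layers}

\begin{proof}[Proof of Lemma~\ref{lem:nets}]
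  Let $y_1,\dots,y_J$ be a maximal $\frac12$-separated subset of the unit ball of
  $\R^{d-1}$. Balls of radius $\frac12$ around these points cover the unit ball,
  so $J\ge2^{d-1}$. Let $N$ be a maximal $4\tau$-separated subset of the unit
  sphere of $\R^d$. For $v\in N$, fix a linear isometry
  $I_v:\R^{d-1}\to v^\perp$ and define
  \[
    v^{(a)}=\sqrt{1-\tau^2\norm{y_a}^2}\;v+\tau I_vy_a,
    \qquad N_a=\{v^{(a)}:v\in N\}.
  \]
  Each $v^{(a)}$ is a unit vector with
  $\norm{v^{(a)}-v}^2=2-2\sqrt{1-\tau^2\norm{y_a}^2}\le2\tau^2$. Two points built
  from the same $v$ are at least $\tau\norm{y_a-y_{a'}}\ge\tau/2$ apart. Two
  points built from different elements of $N$ are at least
  $(4-2\sqrt2)\tau>\tau/2$ apart. By maximality, every unit vector is within
  $4\tau$ of $N$, and hence within $(4+\sqrt2)\tau<6\tau$ of each $N_a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
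  We record two geometric facts, define the oracle, and then bound what the
  learner can discover.

  \itparagraph{Geometry.} Let $v\ne v'$ belong to $\bigcup_aN_a$, and let
  $R,R'\in[\frac12,\frac34]$. Then
  \[
    \norm{Rv-R'v'}^2=(R-R')^2+RR'\norm{v-v'}^2\ge(\tau/4)^2>(2\rho)^2 .
  \]
  So any $\theta$ is within $\rho$ of the segment
  $\{Rv:\frac12\le R\le\frac34\}$ for at most one $v$. If this $v$ exists and
  lies in $N_a$, we say that $\theta$ \emph{has color $a$}. This notion does not
  depend on $a_1,\dots,a_n$. Let $U_j$ be the union of the closed balls of radius
  $\rho$ around the points of $C_j$. Every point of $U_j$ has color $a_j$. Since
  the $a_j$ are distinct, all the balls in $U_1,\dots,U_n$ are pairwise disjoint.
  They also lie in the interior of $\Theta$.

  Second, for every unit vector $\xi$, some $v\in N_{a_k}$ has
  $\ip\xi v\ge1-18\tau^2$. For $k<n$ we have $R_k-R_{k+1}=15\tau^2$, so
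  \[
    \max_{c\in C_k}\ip\xi c\ge R_k-\tfrac34\cdot18\tau^2\ge R_{k+1}.
  \]
  Thus the convex hull of $C_k$ contains the ball of radius $R_{k+1}$ about the
  origin, and with it every layer $C_j$ with $j>k$.

  \itparagraph{The Oracle.} Consider a query with linear term $\xi$, and let $k$
  be the largest level among its losses ($k=0$ if there are none). Let $V_k$ be
  the union of the unit sphere and $U_1,\dots,U_k$. We claim that for every
  $\theta\in\Theta$ there is a $\theta'\in V_k$ such that
  $\ip\xi{\theta'}\le\ip\xi\theta$ and every loss of level at most $k$ takes the
  same value at $\theta$ and $\theta'$.

  If $\theta\in V_k$, take $\theta'=\theta$. If $k=0$, or if $\theta$ lies in no
  $U_j$, take a point of the unit sphere minimizing $\ip\xi\cdot$. This works
  because the profiles are constant on $(\rho,\infty)$. In the remaining case,
  $\theta=c+y$ with $c\in C_j$, $j>k\ge1$, and $\norm y\le\rho$. Since $c$ is in
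  the convex hull of $C_k$, some $c'\in C_k$ has $\ip\xi{c'}\le\ip\xi c$. Take
  $\theta'=c'+y$. The balls are disjoint, so a loss with level between $1$ and
  $k$ and profile $\varphi$ equals $\varphi(\norm y)$ at both points.

  It follows that, whatever the signs of the weights, the objective has the same
  infimum over $V_k$ as over $\Theta$, and it is attained in $V_k$ if it is
  attained at all. The set $V_k$ and the objective on it depend on the colors
  only through $a_1,\dots,a_k$. We let the oracle select its answer from $V_k$
  using only this information. If the infimum is not attained, the answer can be
  made as accurate as desired.

  \itparagraph{The Learner.} At any moment, let the \emph{depth} be the largest
  level among the losses revealed so far, starting from $0$. A \emph{probe} is an
  evaluation point or a played point, so there are at most $T+Q$ probes. A probe
  made at depth $k$ is a \emph{hit} if it has one of the colors
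  $a_{k+1},\dots,a_n$. If no probe is a hit, the conclusion of the lemma holds.

  Consider a simulated game with the same oracle, in which loss values at depth
  $k$ are computed as though the layers $C_{k+1},\dots,C_n$ were absent. We stop
  the simulation if the learner exceeds $Q$ queries. A probe that is not a hit
  lies outside $U_{k+1}\cup\dots\cup U_n$ and receives the same value in both
  games. When run with the same randomness, the two games therefore agree until
  the first hit, and it suffices to bound the probability of a hit in the
  simulation.

  Condition on the learner's coins, the levels, and the profiles. In the
  simulation, the event that the $i$th probe is made at depth $k$, and the
  location of that probe, are determined by $a_1,\dots,a_k$. Given these colors,
  $\{a_{k+1},\dots,a_n\}$ is a uniform subset of size $n-k$ of the remaining
  $J-k$ colors. The probe has at most one color, so it is a hit with probability
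  at most $n/J$. A union bound over the probes completes the proof.
\end{proof}

\subsection{The Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(b)]
  Let $n=\lfloor\min\{T,(\alpha T)^{2/(2+\beta)}/30\}\rfloor$. We may assume
  $n\ge1$, and the condition on $d$ ensures $n\le2^{d-1}$. Split the first
  $n\lfloor T/n\rfloor$ rounds into $n$ consecutive blocks of equal length. Each
  of these rounds is independently \emph{active} with probability $n/T$. In an
  active round $t$ of block $k$, draw $\zeta_t$ uniformly from $[0,\rho]$ and use
  the level-$k$ loss
  \[
    \ell_t(\theta)=\ind{\dist(\theta,\ C_k\cup\dots\cup C_n)>\zeta_t}.
  \]
  In all other rounds the loss is zero. For any fixed colors, the losses are
  independent and $\{0,1\}$-valued.

  We check dispersion for fixed colors. Distance to a set is $1$-Lipschitz, so
  $\osc_t(\theta,r)$ is nonzero only if the round is active and $\zeta_t$ is
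  within $r$ of $\dist(\theta,C_k\cup\dots\cup C_n)$. Since
  $2/\rho=20\sqrt{60n}\le155\sqrt n$,
  \[
    \E\osc_t(\theta,r)\le\frac nT\min\Bigl\{1,\frac{2r}\rho\Bigr\}
    \le\frac{155^\beta n^{1+\beta/2}}{T}\,r^\beta
    \le\frac{155^\beta}{30^{1+\beta/2}}\,\alpha r^\beta\le\alpha r^\beta .
  \]
  The last step uses $(155/\sqrt{30})^\beta\le155/\sqrt{30}<30$.

  Every point of $C_n$ has total loss zero, so the regret equals the learner's
  loss. The event of Lemma~\ref{lem:hide} fails with probability at most
  $T(T+Q)/2^{d-1}\le1/8$. Before the first active round of block $k$, all levels
  are less than $k$. So on this event the learner pays $1$ in the first active
  round of every block that has one. A block has an active round with probability
  \[
    1-(1-n/T)^{\lfloor T/n\rfloor}\ge1-e^{-1/2}>3/8 .
  \]
  The expected regret is thus at least $3n/8-n/8=n/4$. This is an average over
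  the colors, so it holds for some fixed choice of them.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
  Take $n=T$, so that $\rho\ge1/(78\sqrt T)$, and let $h=\min\{1,G\rho\}$. In
  round $t$, use the level-$t$ loss with profile $\varphi(y)=h\min\{1,y/\rho\}$.
  These losses are $G$-Lipschitz and vanish on $C_n$. By Lemma~\ref{lem:hide},
  with probability at least $7/8$ the learner pays $h$ in every round. For some
  fixed colors, the expected regret is therefore at least
  $\frac78\min\{T,G\sqrt T/78\}\ge\min\{T,G\sqrt T\}/90$.
\end{proof}

\section{Appendix for Applications (Section~\ref{sec:apps})}
\label{app:apps}

\begin{proof}[Proof of Lemma~\ref{lem:implement}]
  On the context $(v,0,\dots,0)$, the policy $\pi_\theta$ chooses the first
  action exactly when $\ip v\theta\ge0$. One example can therefore add any real
  multiple of $\ind{\ip v\theta\ge0}$, or of its complement, to the objective.

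  The set $\Theta$ is the union of the $2d$ faces
  $F_{i,\chi}=\{\theta\in\Theta:\chi\theta_i=1/\sqrt d\}$, where $i\le d$ and
  $\chi\in\{-1,1\}$. Fix a face. On it,
  \[
    \ind{\ip v\theta\ge b}=\ind{\ip{v-\chi b\sqrt d\,e_i}{\theta}\ge0}.
  \]
  So the query's objective agrees on $F_{i,\chi}$ with the total cost of at most
  $T+H$ examples, and this cost is invariant under positive scaling of $\theta$.
  The positive multiples of $F_{i,\chi}$ are the solutions of the $2d-1$
  constraints
  \[
    \chi\theta_i>0,\qquad\chi\theta_i-\theta_j\ge0,\qquad\chi\theta_i+\theta_j\ge0
    \qquad(j\ne i).
  \]
  For each constraint, add one example that charges a violation more than twice
  the sum of the absolute values of all the original costs. The oracle's answer
  then satisfies every constraint, and after rescaling it minimizes the objective
  over $F_{i,\chi}$. Return the best of the $2d$ points found in this way.
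\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
  Every $\theta\in\Theta$ has $\norm\theta\ge1/\sqrt d$. In part (a), feedback is
  full information. The prediction is constant on $B(\theta,r)$ unless
  $|\ip\theta{x_t}|\le r$, which has probability at most $r\sqrt d/\sigma$. So
  the adversary is $(\sqrt d/\sigma,1)$-dispersed.

  In part (b), the feedback sets are $\{\theta:\pi_\theta(x_t)=a\}$ for
  $a=1,\dots,M$. The loss is constant on each of them, so the observed cost
  determines $f_t$. The action is constant on $B(\theta,r)$ unless
  $|\ip\theta{x_{t,a}-x_{t,b}}|\le2r$ for one of the $\binom M2$ pairs of
  actions. So the adversary is $(M^2\sqrt d/\sigma,1)$-dispersed.

  In both parts, apply Theorem~\ref{thm:main} and implement each oracle call by
  Lemma~\ref{lem:implement}. The regret bounds are trivial unless $d,M\le T$, and
  in that case $\log(\alpha T)=O(\log(T/\sigma))$.
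\end{proof}

\end{document}
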